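# A SHORT CONVERGENCE PROOF FOR AN ITERATIVE METHOD FOR FIXED POINTS AND PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Yin and Shahzad proposed a line-search method for finding a fixed point of a Lipschitz pseudocontraction that also solves a Lipschitz pseudomonotone variational inequality. They assumed a condition (WSC) that is weaker than weak sequential continuity. We give a short, self-contained proof of their strong convergence theorem. One identity handles both inner steps of the method, and one estimate then gives convergence without first bounding the iterates. We make explicit two conditions that the original proof uses tacitly: the pseudomonotone operator is continuous, as a map on the whole space, at each feasible point, and the bound on the viscosity coefficient applies to its absolute value. Examples show that neither can be omitted.*

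**Keywords:** Fixed point, variational inequality, pseudomonotone operator, pseudocontractive operator, strong convergence.

**MSC2020:** 47H10, 47J20, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For an operator $A$ defined on $C$, we write $VI(C,A)$ for the set of points $z\in C$ satisfying

$$\langle Az,p-z\rangle\ge 0,\quad \forall p\in C. \tag{1}$$

Many methods for (1) descend from the extragradient method of Korpelevich [8]. For pseudomonotone $A$, Ceng, Teboulle and Yao [3] and Vuong [14] obtained weak convergence under sequential weak continuity assumptions. Yin and Shahzad [16] relaxed these to the property (WSC) recalled below. They also required the solution to be fixed by a pseudocontraction, a problem considered in [7] as well. Their method consists of an Ishikawa step [6], a projection and contraction step (compare [5]) and a viscosity step of Marino–Xu type [12]. Its strong convergence is their main result, [16, Theorem 3.1].

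The proof in [16] imports four lemmas: an estimate for the Ishikawa step, a demiclosedness principle, Minty's lemma and a lemma on recursive inequalities (see [15]). It bounds the iterates by induction, shows that an auxiliary sequence has a finite upper limit, and identifies weak limits by a case distinction. Other standard routes to such theorems use Maingé's two-case argument [11], the lemma of Saejung and Yotkaew [13], or general theorems on sequences of quasinonexpansive maps [1, 2]. These still leave the inner steps and the weak limits to be analysed.

Our purpose is to prove the theorem directly. There are three simplifications.

- Both inner steps are controlled by the same one-line identity (Lemma 2.2).
- Weak limits are identified by testing pseudomonotonicity on a fixed ball, with no cases and no auxiliary sequences (Lemma 2.3).
- We examine only the indices at which the desired contraction inequality fails. The iterates are automatically bounded along these indices, and weak compactness shows that there are finitely many of them. No separate boundedness argument or lemma on real sequences is needed.

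The only outside facts used are the basic properties of projections, weak sequential compactness of bounded closed convex sets, and Banach's contraction principle. The Appendix concerns the necessity of a hypothesis and plays no part in the proof.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. The metric projection $P_C$ is nonexpansive, and a point $u\in C$ equals $P_Cw$ exactly when

$$\langle w-u,u-p\rangle\ge0,\quad\forall p\in C. \tag{2}$$

An operator $G$ is *pseudomonotone* on a set if, for all $x,y$ in that set,

$$\langle Gx,y-x\rangle\ge0\ \Rightarrow\ \langle Gy,y-x\rangle\ge0.$$

Monotone operators are pseudomonotone. An operator $A:H\to H$ has *property* (WSC) if

$$z_n\rightharpoonup z\ \text{ and }\ \liminf_{n\to\infty}\|Az_n\|=0\quad\Rightarrow\quad Az=0.$$

A bounded linear operator $\Phi$ is *$\hat\kappa$-strongly positive* if $\langle\Phi x,x\rangle\ge\hat\kappa\|x\|^2$ for all $x\in H$. It need not be self-adjoint.

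For $T:C\to C$, put $B=I-T$. The map $T$ is *pseudocontractive* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\|Bx-By\|^2,\quad\forall x,y\in C.$$

Expanding the left side shows that this is the same as monotonicity of $B$. Moreover, $Fix(T)=VI(C,B)$: for the nontrivial inclusion, take $p=Tz$ in $\langle Bz,p-z\rangle\ge0$.

The first lemma is the classical Minty characterization (see [4]).

**Lemma 2.1.** *If $G:C\to H$ is continuous and pseudomonotone, then*

$$VI(C,G)=\{z\in C:\langle Gp,p-z\rangle\ge0\ \text{ for all }p\in C\}.$$

*In particular, $VI(C,G)$ is closed and convex.*

*Proof.* Pseudomonotonicity gives "$\subset$". For "$\supset$", replace $p$ by $z+t(p-z)$, divide by $t$ and let $t\downarrow0$. □

The case $\sigma=\tau$ of the next lemma is the computation behind [16, Proposition 3.1]. Allowing $\sigma\ne\tau$ makes it cover the Ishikawa step too.

**Lemma 2.2.** *Let $G:C\to H$ be pseudomonotone, $q\in VI(C,G)$, $v\in C$ and $\tau,\sigma\ge0$. Put $u=P_C(v-\tau Gv)$ and $d=v-u+\sigma Gu$. Then*

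$$\langle d,v-q\rangle\ge\langle d-\tau Gv,v-u\rangle.$$

*Proof.* The left side minus the right side equals

$$\langle v-\tau Gv-u,u-q\rangle+\tau\langle Gv,v-q\rangle+\sigma\langle Gu,u-q\rangle.$$

The first term is nonnegative by (2), and the other two by pseudomonotonicity. □

Statements like the next one appear in [9, 14, 16], where the test point is perturbed by vanishing multiples of $Av_n$. We keep the idea of moving the test point, but use a ball of fixed radius.

**Lemma 2.3.** *Let $A:H\to H$ be pseudomonotone, continuous at each point of $C$, and have property* (WSC). *Suppose that $v_n\in C$, $v_n\rightharpoonup z$ and $\limsup_n\langle Av_n,v_n-p\rangle\le0$ for every $p\in C$. Then $z\in VI(C,A)$.*

*Proof.* We have $z\in C$. If $z\notin VI(C,A)$, Lemma 2.1 gives $p\in C$ with

$$\lim_{n\to\infty}\langle Ap,v_n-p\rangle=\langle Ap,z-p\rangle>0.$$

Since $\{v_n\}$ is bounded and $A$ is continuous at $p$, there are $r>0$ and $N$ such that $\langle Aw,v_n-w\rangle>0$ whenever $\|w-p\|\le r$ and $n\ge N$. For these $w$ and $n$, the contrapositive of pseudomonotonicity gives $\langle Av_n,v_n-w\rangle>0$. Minimizing over $w$, we get

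$$r\|Av_n\|\le\langle Av_n,v_n-p\rangle,\quad n\ge N.$$

Hence $Av_n\to0$, and $Az=0$ by (WSC). Thus $z\in VI(C,A)$, a contradiction. □

## 3. Main results

We first state the assumptions and the algorithm of [16], writing $A$ and $T$ for the operators called $\varphi$ and $\phi$ there. We then analyse the inner steps and prove convergence.

Assume that:

- $A:H\to H$ is pseudomonotone on $H$, is $\beta_1$-Lipschitz on $C$, is continuous at each point of $C$, and has property (WSC);
- $T:C\to C$ is a $\beta_2$-Lipschitz pseudocontraction;
- $\psi:C\to C$ is $\rho$-Lipschitz, and $\Phi$ is a $\hat\kappa$-strongly positive bounded linear operator on $H$;
- $\Omega:=Fix(T)\cap VI(C,A)\neq\emptyset$.

The sequences $\{\vartheta_n\},\{\gamma_n\},\{\alpha_n\}\subset(0,1)$ and the constants satisfy:

(C1): $\beta_1>0$, $\beta_2>1$ and $0<\underline\vartheta<\vartheta_n<\overline\vartheta<\gamma_n<\overline\gamma<\dfrac1{\sqrt{1+\beta_2^2}+1}$;

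(C2): $\hat\kappa>0$, $\ \rho,\kappa,\varsigma,\varpi\in(0,1)$, $\ \zeta\in(0,2)$ and $\mu:=\hat\kappa-|\beta|\rho>0$;

(C3): $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**Remark 3.1.** These are the hypotheses of [16], with two tacit points made explicit.

(i) In [16] the operator $A$ is said to be Lipschitz continuous on $C$. Lemma 2.3 of that paper assumes continuity on $H$, and the passage from (33) to (34) there uses continuity at a point of $C$ along a sequence that may leave $C$. We therefore ask for continuity of $A:H\to H$ at the points of $C$. The Appendix shows that the theorem is false if only the restriction $A|_C$ is assumed continuous.

(ii) The condition on $\beta$ is written $\beta\rho<\hat\kappa$ in [16], whose estimates treat $\beta$ as nonnegative. For $\beta\ge0$ this agrees with (C2). For negative $\beta$ the absolute value cannot be dropped. Indeed, with $H=C=\mathbb R$, $A=0$, $T=\Phi=I$, $\psi(x)=-x/2$ and $\beta=-4$, the algorithm below reads $x_{n+1}=(1+\alpha_n)x_n$, which diverges for $x_0\neq0$.

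**Algorithm 3.1** ([16]). *Choose $x_0\in C$. For $n=0,1,\dots$ perform the following steps.*

*Step 1. Put $v_n=(1-\vartheta_n)x_n+\vartheta_nT[(1-\gamma_n)x_n+\gamma_nTx_n]$.*

*Step 2. Let $\tau_n$ be the largest of $\kappa,\kappa\varsigma,\kappa\varsigma^2,\dots$ for which $u_n=P_C(v_n-\tau_nAv_n)$ satisfies*

$$\tau_n\|Au_n-Av_n\|\le\varpi\|u_n-v_n\|. \tag{3}$$

*Put $d_n=v_n-u_n+\tau_nAu_n$ and $y_n=P_C(v_n-t_nd_n)$. Here $t_n=0$ if $u_n=v_n$, and otherwise $t_n$ is determined by*

$$t_n\|d_n\|^2=\zeta(1-\varpi)\|u_n-v_n\|^2. \tag{4}$$

*Step 3. Put $x_{n+1}=P_C[\alpha_n\beta\psi(x_n)+(I-\alpha_n\Phi)y_n]$.*

**Remark 3.2.** (i) The algorithm is well defined. Convexity gives $v_n\in C$. Every trial step not exceeding $\varpi/\beta_1$ passes the test (3), so

$$\min\{\kappa,\varsigma\varpi/\beta_1\}\le\tau_n\le\kappa. \tag{5}$$

For $q\in\Omega$, Lemma 2.2 with $G=A$ and $\sigma=\tau=\tau_n$, followed by (3), gives

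$$\langle d_n,v_n-q\rangle\ge\|v_n-u_n\|^2-\tau_n\langle Av_n-Au_n,v_n-u_n\rangle\ge(1-\varpi)\|v_n-u_n\|^2. \tag{6}$$

Thus $d_n\ne0$ when $u_n\ne v_n$. Note that (4) holds for every $n$.

(ii) There is exactly one point $q$ with $q=P_\Omega(I-\Phi+\beta\psi)q$. Indeed, $\Omega$ is closed and convex by Lemma 2.1. The operator $F:=\Phi-\beta\psi$ is $\mu$-strongly monotone and $L$-Lipschitz on $C$, where $L=\|\Phi\|+|\beta|\rho$. By (2), for each $\lambda>0$ the equation $q=P_\Omega(q-\lambda Fq)$ is equivalent to

$$q\in\Omega\quad\text{and}\quad\langle Fq,q-z\rangle\le0,\ \ \forall z\in\Omega. \tag{7}$$

For $\lambda=\mu/L^2$, the map $P_\Omega(I-\lambda F)$ is a contraction of $\Omega$ with constant $\sqrt{1-\mu^2/L^2}$, so Banach's principle applies.

**Proposition 3.1.** *Let $q\in\Omega$ and $\Delta_n=\|x_n-q\|^2-\|y_n-q\|^2$. Then $\Delta_n\ge0$ for all $n$. If $\Delta_n\to0$ and $y_n\rightharpoonup z$ along some subsequence, then $z\in\Omega$.*

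*Proof.* With $B=I-T$, put

$$b_n=Bx_n,\qquad w_n=x_n-\gamma_nb_n\in C,\qquad e_n=x_n-Tw_n=x_n-w_n+Bw_n.$$

Then $v_n=x_n-\vartheta_ne_n$ and

$$\|e_n-b_n\|=\|Tx_n-Tw_n\|\le\beta_2\gamma_n\|b_n\|. \tag{8}$$

By (C1), $\delta:=1-2\overline\gamma-\beta_2^2\overline\gamma^2>0$. Lemma 2.2 with $G=B$, $v=x_n$, $\tau=\gamma_n$ and $\sigma=1$ gives

$$\begin{aligned}2\langle e_n,x_n-q\rangle&\ge2\gamma_n\langle e_n-\gamma_nb_n,b_n\rangle\\&=\gamma_n\big(\|e_n\|^2+(1-2\gamma_n)\|b_n\|^2-\|e_n-b_n\|^2\big)\\&\ge\vartheta_n\big(\|e_n\|^2+\delta\|b_n\|^2\big),\end{aligned}$$

where the last line uses (8) and $\gamma_n>\vartheta_n$. Hence $\|v_n-q\|^2\le\|x_n-q\|^2-\delta\vartheta_n^2\|b_n\|^2$.

Next put $\ell_n=t_n\|d_n\|$. By (6) and (4),

$$\|y_n-q\|^2\le\|v_n-q-t_nd_n\|^2\le\|v_n-q\|^2-(2/\zeta-1)\ell_n^2.$$

Adding the two estimates, we obtain

$$\Delta_n\ge\delta\underline\vartheta^2\|b_n\|^2+(2/\zeta-1)\ell_n^2\ge0. \tag{9}$$

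From now on, limits are taken along the given subsequence. By (9), $b_n\to0$ and $\ell_n\to0$. Then $v_n-x_n\to0$ by (8), and $\|y_n-v_n\|\le\ell_n\to0$. So $x_n\rightharpoonup z$ and $v_n\rightharpoonup z$, with $z\in C$. For $p\in C$, monotonicity of $B$ gives

$$\langle Bp,p-z\rangle=\lim\langle Bp,p-x_n\rangle\ge\lim\langle b_n,p-x_n\rangle=0.$$

By Lemma 2.1, $z\in VI(C,B)=Fix(T)$.

Since $A$ is Lipschitz on $C$, the vectors $Av_n$, $u_n$ and $d_n$ are bounded along the subsequence. The left side of (4) equals $\ell_n\|d_n\|$, so $u_n-v_n\to0$. For $p\in C$, (2) and (5) now give

$$\langle Av_n,v_n-p\rangle\le\langle Av_n,v_n-u_n\rangle+\tau_n^{-1}\langle v_n-u_n,u_n-p\rangle\to0.$$

By Lemma 2.3, $z\in VI(C,A)$. □

We turn to the main theorem. The idea of comparing the decrease $\Delta_n$ with $\alpha_n$ is already present in [10, 16].

**Theorem 3.1.** *Under the assumptions of this section, the iterates $x_n$ of Algorithm 3.1 converge in norm to the unique point $q$ with $q=P_\Omega(I-\Phi+\beta\psi)q$.*

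*Proof.* Put $a_n=\|x_n-q\|$. By Proposition 3.1, $\|y_n-q\|^2=a_n^2-\Delta_n\le a_n^2$. Step 3 reads $x_{n+1}=P_C(y_n-\alpha_ng_n)$, where

$$g_n=Fq+\Phi(y_n-q)-\beta(\psi(x_n)-\psi(q)).$$

Consequently $\|g_n\|^2\le K(1+a_n^2)$ for some constant $K$, and

$$\langle g_n,y_n-q\rangle\ge\langle Fq,y_n-q\rangle+\hat\kappa(a_n^2-\Delta_n)-|\beta|\rho a_n^2.$$

Expanding $a_{n+1}^2\le\|y_n-q-\alpha_ng_n\|^2$, we get

$$a_{n+1}^2\le(1-2\mu\alpha_n)a_n^2-(1-2\hat\kappa\alpha_n)\Delta_n+2\alpha_n\langle Fq,q-y_n\rangle+K\alpha_n^2(1+a_n^2). \tag{10}$$

Fix $\varepsilon>0$. We claim that, for all large $n$,

$$a_{n+1}^2-\varepsilon\le(1-\mu\alpha_n)(a_n^2-\varepsilon). \tag{11}$$

Suppose that (11) fails along a subsequence. Comparing with (10) and dividing by $\alpha_n$, we find that along this subsequence

$$\mu\varepsilon+(\mu-K\alpha_n)a_n^2+(\alpha_n^{-1}-2\hat\kappa)\Delta_n<2\langle Fq,q-y_n\rangle+K\alpha_n. \tag{12}$$

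The right side is at most $2\|Fq\|a_n+K$. On the left, $\Delta_n\geq0$, and the coefficients of $a_n^2$ and $\Delta_n$ tend to $\mu$ and $+\infty$, respectively. Hence, along the subsequence, $a_n$ is bounded, and then $\Delta_n\to0$.

Passing to a further subsequence, we may assume $y_n\rightharpoonup z$. Proposition 3.1 gives $z\in\Omega$. Letting $n\to\infty$ in (12) yields $\mu\varepsilon\le2\langle Fq,q-z\rangle$, contrary to (7). This proves the claim.

Choose $N$ such that (11) holds and $\mu\alpha_n<1$ for all $n\ge N$. Since $\sum\alpha_k=\infty$,

$$a_{n+1}^2-\varepsilon\le(a_N^2-\varepsilon)\prod_{k=N}^n(1-\mu\alpha_k)\to0.$$

Thus $\limsup_n a_n^2\le\varepsilon$ for every $\varepsilon>0$, and so $x_n\to q$. □

Taking $T=I$ recovers [16, Corollary 3.1].

**Corollary 3.1.** *Let $A,\psi,\Phi$ be as above, let* (C2) *and* (C3) *hold, and let $VI(C,A)\ne\emptyset$. If Step 1 of Algorithm 3.1 is replaced by $v_n=x_n$, then $x_n$ converges in norm to the unique point $q$ with $q=P_{VI(C,A)}(I-\Phi+\beta\psi)q$.*

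## Appendix. Continuity at the points of $C$ cannot be omitted

To justify Remark 3.1(i), we construct an example that satisfies every other assumption of Section 3 and whose iterates stay away from $\Omega$.

**The data.** Let $H=\mathbb R^3\times L^2(0,1)$, with points $x=(h,c,s,f)$, where $f=f(\xi)$. Let $C=\{h=1\}$ and $\nu=(1,0,0,0)$, and put

$$Mx=\Big(0,0,\int_0^1f,\,-s\Big),\qquad Tx=(h,c,s,(1-\xi^2)f).$$

Then $\langle Mx,x\rangle=0$, $\|M\|\le1$, and $T$ is nonexpansive. Take $\Phi=I$, $\psi\equiv(1,0,1,0)$, $\hat\kappa=\beta=\zeta=1$, $\rho=\kappa=\varsigma=\varpi=\frac12$, $\beta_2=2$, $\vartheta_n=\frac15$ and $\gamma_n=\frac14$. Set

$$c_n=\tfrac1{10}(n+1)^{-1/4},\qquad\alpha_n=1-c_{n+1}/c_n,\qquad x_0=(1,c_0,1,0).$$

Then $\alpha_n\to0$ and $\alpha_n\ge\frac1{4(n+2)}\ge2c_n^4$, and (C1)–(C3) hold.

For a Lipschitz function $\chi:C\to(0,1]$, to be chosen below, define

$$Ax=\begin{cases}\nu,&h>1,\\[2pt] \nu+\chi(x)\,Mx/\max\{1,\|Mx\|/2\},&h=1,\\[2pt] \big((h-1)\nu+Mx\big)/\|(h-1)\nu+Mx\|,&h<1.\end{cases}$$

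On $C$, the map $A-\nu$ is a product of bounded Lipschitz maps, so $A|_C$ is Lipschitz. Since $\|Ax\|\ge1$ everywhere, (WSC) holds.

On $\{h\le1\}$, the vector $Ax$ is a positive multiple of $Mx+\omega(x)\nu$, where $\omega=h-1$ for $h<1$ and $\omega>0$ on $C$. The latter operator is monotone, so $A$ is pseudomonotone on $\{h\le1\}$. On $\{h>1\}$, $A$ is constant. If $x$ lies in $\{h>1\}$ and $x'$ in $\{h\le1\}$, then $\langle Ax,x-x'\rangle>0$, which verifies the defining implication for both orders of this pair. Thus $A$ is pseudomonotone on $H$. Finally, $\Omega=\{(1,c,0,0):c\in\mathbb R\}$.

**An auxiliary trajectory.** Run the algorithm with $A_0x=\nu+cMx$ in place of $A$. The iterates have the form $x_n=(1,c_n,s_n,f_n)$, and the first trial step $\tau_n=\frac12$ always passes (3). With $R(\xi)=1-\xi^2/4+\xi^4/20$, direct substitution gives

$$v_n=(1,c_n,s_n,Rf_n),\qquad u_n=v_n-\tfrac12c_nMv_n,\qquad y_n=v_n-\lambda_nM(u_n+v_n).$$

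Here, with $m_n=\int_0^1Rf_n$,

$$\lambda_n=\frac{c_n^3(m_n^2+s_n^2)}{4(1+c_n^2\|M(u_n+v_n)\|^2)},\qquad M(u_n+v_n)=\Big(0,\,0,\,2m_n+\frac{c_ns_n}2,\,\frac{c_nm_n}2-2s_n\Big).$$

We show by induction that $\frac12\le s_n\le1$, $f_n\ge0$ and $\int_0^1 f_n\le c_n$. This is clear for $n=0$. Suppose it holds up to $n$. For $k\le n$ we then have $0\le m_k\le c_k$ and $c_k^3/17\le\lambda_k\le c_k^3/3$. Therefore

$$s_{k+1}=\alpha_k+(1-\alpha_k)(s_k-\eta_kc_k^4),\qquad f_{k+1}=(1-\alpha_k)(Rf_k+\theta_kc_k^3),$$

with numbers $\eta_k\in[0,1]$ and $\theta_k\in[\frac1{20},1]$. Since $\alpha_n\ge2c_n^4$, the first formula gives $\frac12\le s_{n+1}\le1$. The second gives

$$f_{n+1}=c_{n+1}\sum_{k=0}^n\theta_kc_k^2R^{\,n-k}\ge0. \tag{13}$$

From $0<R\le e^{-\xi^2/5}$ we get $\int_0^1R^j\le3/\sqrt{j+1}$. Hence

$$\int_0^1f_{n+1}\le\frac{3c_{n+1}}{100}\sum_{k=0}^n\frac1{\sqrt{(k+1)(n-k+1)}}\le\frac{12}{100}\,c_{n+1},$$

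which completes the induction.

For $\xi\le(n+1)^{-1/2}$ and $j\le n$, Bernoulli's inequality gives $R(\xi)^j\ge\frac34$. By (13),

$$\|f_{n+1}\|_{L^2}\ge\tfrac3{80}(n+1)^{3/4}c_{n+1}c_n^2,$$

and the right side has a positive limit. The last coordinates of $v_n$ and $u_n$ are at least $\frac34f_n$ and tend to $0$ in $L^1$. So they have no subsequence converging in $L^2$, and the set $Z=\{u_n,v_n:n\ge0\}$ is closed.

**The choice of $\chi$.** Put $\chi(x)=\min\{1,|c|+\operatorname{dist}(x,Z)\}$. This function is Lipschitz. It is positive because $Z$ is closed and $c>0$ on $Z$. On $Z$ we have $\chi(x)=c$ and $\|Mx\|\le2$, so $A=A_0$ there. The algorithm run with $A$ therefore produces the same trajectory, and $\operatorname{dist}(x_n,\Omega)\ge s_n\ge\frac12$ for all $n$. □
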